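# Array Gain and Asymptotic Capacity of Hardware-Limited Massive MIMO Receivers Without Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-based massive MIMO receivers combine their antennas linearly in the analog domain and digitize a few outputs. Their combiners are usually designed either to estimate the channel or for a channel that is already known. We study the end-to-end problem, in which the receiver must learn its combiner through its own analog-to-digital converters (ADCs) while it communicates. The setting is i.i.d. Rayleigh block fading with $N$ antennas, coherence time $T$, and one single-antenna user with a per-block energy constraint. The receiver has $P$ RF chains and $M$ analog memory cells, and may adapt and decode in any way.

We first show that the array gain at a small fixed rate is of order $\min\{N,\sqrt{T\min\{N,P+M,PT\}}\}$ for all $N\ge P$, $M\ge0$ and $T\ge4$, with one-bit ADCs as well as ideal ones. Spatial combining alone therefore has a gain of order at most $\sqrt{PT}$, however many antennas are deployed. We then determine the exact limiting capacity of spatial combining for every family of ADCs with convex cells, when $P$ is fixed, $T\to\infty$, $N/\sqrt T\to\nu\in(0,\infty]$, and the per-antenna signal-to-noise ratio is $c/\sqrt T$. For ideal ADCs and $\nu=\infty$ it equals $\log\big(1+\frac{P^2c^2}{2(P+1)}\big)$. In this limit, estimating the channel and then fixing the combiner is optimal with one chain, and is strictly suboptimal with two or more ideal chains when $\nu=\infty$. For $K\le P$ users, ideal ADCs and $\nu=\infty$, we obtain the limiting capacity region to within one bit per user.

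## I. Introduction

A base station with a very large array cannot afford an accurate ADC behind every antenna. Hybrid receivers reduce this cost by combining the antenna signals before quantization. Shlezinger, Eldar and Rodrigues [1], [2] proposed designing the combiner, the ADCs and the digital processing jointly for the task of the system. Later work treated non-uniform ADCs [3] and nonlinear analog processing [4].

In [1] the task is massive MIMO channel estimation from fixed pilots. Scalar ADCs were found to approach the accuracy of vector quantization at low rates, provided that samples from different time instances can be combined. This requires analog storage. Spatial combining, which acts on one time instance at a time, was less accurate. It was also suggested in [1] that the combiner could be reconfigured for data reception once the channel has been estimated.

Channel estimation is an intermediate step, and the final task is to decode messages. This leaves three questions. What is the capacity of such a receiver when it starts with no channel state information (CSI)? Is it optimal to estimate first and combine afterwards? How much is analog storage worth?

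Capacity studies of hybrid receivers with coarse ADCs typically assume CSI [5], [6]. The classical theory without CSI assumes that every antenna is observed [7]–[10], as do the analyses of quantized arrays in [11], [12]. The closest works optimize the training length within a given protocol, for hybrid arrays [13] or for beamforming with limited feedback [14]. Joint beam acquisition and communication has been studied for a binary beam-pointing model [15]. We know of no earlier capacity characterization for a Rayleigh-fading hybrid receiver that covers all adaptive combiners. The difficulty is that the receiver chooses what to observe on the basis of outputs that depend on both the unknown channel and the unknown data.

In this work we address the three questions for i.i.d. Rayleigh block fading, one single-antenna user, and a per-block energy constraint. We begin with a non-asymptotic result. Theorem 1 determines the capacity up to universal factors whenever it is below a constant. It shows that the array gain of spatial combining saturates at order $\sqrt{PT}$. Unlimited analog memory raises this ceiling to $T\sqrt P$. A vector quantizer that uses one bit per symbol has no ceiling. The architectures of [1] thus obey different scaling laws when the task is communication.

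Our main result, Theorem 2, gives the exact limiting capacity of spatial combining in the regime singled out by this law. There, $P$ is fixed, the power is $c/\sqrt T$, and $N$ is at least of order $\sqrt T$. The capacity is the value of a deterministic control problem with one scalar state. The ADCs enter through their mutual information, which carries the data, and their Fisher information, which improves the beam. No dither or additive model of quantization noise is used.

We then solve the control problem in several cases. With one chain, estimating and then combining is optimal for every ADC family. With several ideal chains and $N\gg\sqrt T$, the receiver should keep exploring the array while it decodes, and the optimal pilot share of the energy is $1/(P+1)$. The same scheme is within one bit per user of optimal for $K\le P$ users.

Several of our tools are standard. Using decoded data as pilots is a classical idea, see [16]. The divergence calculation in Theorem 1 is in the spirit of adaptive sensing bounds [17]. The expression of quantized Fisher information through conditional means appears in [18]. The converse of Theorem 2 uses the integration by parts behind the van Trees inequality [19], and the Brascamp–Lieb inequality [20]. Its main step converts an arbitrary code and an arbitrary adaptive receiver into a feasible control policy.

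Section II collects preliminaries. Section III states the model and the two theorems, and Section IV applies them to receiver design. Section V gives numerical values and discusses the scope of the results. Section VI concludes. The longer proofs are in the appendix.

Boldface letters denote vectors and matrices, and $(\cdot)^H$ is the conjugate transpose. Logarithms are natural, $h_b$ is the binary entropy function, and $\Phi$ is the standard normal distribution function. We write $x\gtrsim y$ if $x$ is at least a universal positive constant times $y$.

## II. Preliminaries

**Definition 1 (Convex quantizer).** A convex quantizer $Q$ on $\mathbb C^P$ is either the identity map, called *ideal*, or a map that returns the index of the cell containing its input in a finite partition of $\mathbb C^P$ into convex cells. Cells of zero volume are ignored.

Any linear map followed by ordinary scalar ADCs on the real and imaginary parts is a convex quantizer, whatever the thresholds.

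Let $\mathbf n\sim\mathcal{CN}(0,\mathbf I_P)$. Let $L_q(\boldsymbol\mu)$ be the probability that $Q(\boldsymbol\mu+\mathbf n)=q$, or its density in the ideal case. Let $\hat{\mathbf n}_q(\boldsymbol\mu)$ and $\mathbf C_q(\boldsymbol\mu)$ be the conditional mean and covariance of $\mathbf n$ given this output. For $\|\mathbf b\|\le1$, define
$$
\mathbf J_Q(\boldsymbol\mu)=\mathbb E\{\hat{\mathbf n}_q\hat{\mathbf n}_q^H\},\qquad 
\varphi_Q(\boldsymbol\mu,\mathbf b)={\rm Tr}\big(\mathbf J_Q(\boldsymbol\mu)(\mathbf I-\mathbf b\mathbf b^H)\big). \tag{1}
$$
The matrix $\mathbf J_Q$ is the complex Fisher information of the output about $\boldsymbol\mu$.

We use three known facts. The first two can be found in [20], and the third is the Kalman recursion.

* **(F1)** Marginals of log-concave functions are log-concave.
* **(F2)** If $\mathbf z$ has a density proportional to $e^{-\|\mathbf z\|^2}$ times a log-concave function, then ${\rm Var}({\rm Re}\,\mathbf v^H\mathbf z)\le\|\mathbf v\|^2/2$ for all $\mathbf v$. In particular, ${\rm Cov}(\mathbf z)\preceq\mathbf I$.
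* **(F3)** Let $\mathbf h\sim\mathcal{CN}(0,\mathbf I)$ be observed through $\mathbf G_i\mathbf h+\mathbf n_i$, where $\mathbf G_i$ depends on the earlier observations and $\mathbf n_i$ is fresh standard noise. The posterior is $\mathcal{CN}(\bar{\mathbf m}_i,\boldsymbol\Sigma_i)$. Given the past, $\bar{\mathbf m}_i-\bar{\mathbf m}_{i-1}\sim\mathcal{CN}(0,\mathbf R_i)$, where $\mathbf R_i=\boldsymbol\Sigma_{i-1}-\boldsymbol\Sigma_i$. Moreover, ${\rm Tr}\,\mathbf R_i\le\|\mathbf G_i\|_F^2$ and $\sum_i\mathbf R_i\preceq\mathbf I$.

**Lemma 1.** Every convex quantizer has the following properties.

1. $L_q$ is log-concave, $0\preceq\mathbf C_q\preceq\mathbf I$, and $\mathbb E\{\mathbf I-\mathbf C_q\}=\mathbf J_Q$.
2. The Laplacian of $\mathbf z\mapsto-\log L_q(\boldsymbol\mu+\mathbf G\mathbf z)$ at zero is $4\,{\rm Tr}((\mathbf I-\mathbf C_q)\mathbf G\mathbf G^H)$.
3. $\varphi_Q$ is Lipschitz, with a constant that depends only on $P$.
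4. If $Q$ is not constant, then ${\rm Tr}\,\mathbf J_Q(0)>0$.

*Proof:* In the ideal case $\mathbf C_q=0$ and $\mathbf J_Q=\mathbf I$, and the claims are immediate. Otherwise, claim 1 follows from (F1), (F2) and the law of total variance. Claim 2 follows by differentiating
$$-\log L_q(\boldsymbol\mu)=\|\boldsymbol\mu\|^2-\log\int_{{\rm cell}\ q}\pi^{-P}e^{2{\rm Re}\,\mathbf y^H\boldsymbol\mu-\|\mathbf y\|^2}d\mathbf y .$$

The derivative of $L_q$ in a direction $\mathbf z$ is
$$dL_q=2L_q\,{\rm Re}(\hat{\mathbf n}_q^H\mathbf z). \tag{2}$$
The Jacobian of $\hat{\mathbf n}_q$ is twice the real conditional covariance minus the identity, so it has norm at most one by (F2). Hence the derivative of $\mathbf J_Q$ has trace norm at most $2\|\mathbf z\|\,\mathbb E\{\|\mathbf n\|^3+\|\mathbf n\|\}$. Together with $\mathbf J_Q\preceq\mathbf I$, this gives claim 3. Claim 4 holds because distinct convex cells have distinct centroids. ∎

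## III. Fundamental Limits of Hardware-Limited Reception

### A. Problem Formulation

In each coherence block the array receives
$$
\mathbf y_t=\mathbf h\,x_t+\mathbf w_t\in\mathbb C^N,\quad t=1,\dots,T,\qquad \sum_t|x_t|^2\le\rho T. \tag{3}
$$
The vectors $\mathbf h,\mathbf w_1,\dots,\mathbf w_T$ are independent $\mathcal{CN}(0,\mathbf I_N)$, and are drawn anew in every block. Neither side knows $\mathbf h$, and there is no feedback to the transmitter. In the correlated model of [1], the channel and the noise share one spatial correlation matrix. When this matrix is nonsingular, an unconstrained combiner can whiten both, which gives (3).

**Definition 2 (Hybrid receiver).** A receiver with $P\le N$ chains and $M$ memory cells has an analog state $\boldsymbol\sigma_t\in\mathbb C^M$, which is cleared at the start of each block. At time $t$, a linear map of $(\boldsymbol\sigma_{t-1},\mathbf y_t)$ produces $\boldsymbol\sigma_t$ and a vector in $\mathbb C^P$. This vector is quantized into $q_t$. The linear map and the quantizer may depend on all earlier outputs and on private randomness. The decoder is an arbitrary function of the outputs and of that randomness.

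Spatial combining in [1] corresponds to $M=0$, and temporal combining to large $M$. The capacity in nats per symbol is
$$
C=\frac1T\sup I(x_1,\dots,x_T;\,q_1,\dots,q_T), \tag{4}
$$
where the supremum is over input laws satisfying (3) and deterministic single-block receivers. Indeed, repeating one receiver gives a memoryless channel on blocks. Conversely, after conditioning on the earlier outputs and on the private randomness, each block contributes at most $TC$ to Fano's bound.

### B. The Array Gain

Let $C_{\rm ideal}$ be the capacity with ideal ADCs. It bounds the capacity with any other ADCs. Let $C_{\rm sign}$ be the capacity when only the signs of the real and imaginary parts are kept. Define
$$
N_e=\min\{N,\;P+M,\;PT\},\qquad \chi=\min\{\rho N,\;\rho^2TN_e\}.
$$

**Theorem 1.** There is a universal constant $\kappa>0$ such that, for all $N\ge P\ge1$, $M\ge0$, $T\ge4$ and $\rho>0$,
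$$
\kappa\min\{1,\chi\}\le C_{\rm sign}\le C_{\rm ideal}\le\tfrac32\chi. \tag{5}
$$

*Proof:* See Appendix A.

Fix a rate $R\in(0,\kappa]$, and define the *array gain* as the reciprocal of the least power $\rho$ that supports it. By (5), up to factors that depend only on $R$, the array gain is
$$\min\{N,\sqrt{TN_e}\}.$$
For $N\ge PT$, this gives the following orders.

| Architecture | Array gain |
|---|---|
| Spatial combining | $\sqrt{PT}$ |
| $M\le PT$ memory cells | $\sqrt{(P+M)T}$ |
| Unlimited analog memory | $T\sqrt P$ |
| Unconstrained vector quantizer, one bit per symbol | $\sqrt{NT}$ |

The last row is the case $P=N$. The decoder in Appendix A uses only one bit per symbol, and an unconstrained quantizer can compute these bits from the received block.

With a single chain, analog memory squares the array gain. Without memory, antennas beyond order $\sqrt{PT}$ change the gain by at most a constant factor.

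### C. The Capacity of Spatial Combining

We now set $M=0$. Fix a family $\mathcal Q$ of convex quantizers, not all constant. The receiver outputs
$$q_t=Q_t(\mathbf A_t\mathbf y_t),\qquad \mathbf A_t\mathbf A_t^H=\mathbf I_P,\quad Q_t\in\mathcal Q, \tag{6}$$
where $\mathbf A_t$ and $Q_t$ are chosen adaptively. Every $P\times N$ matrix is a $P\times P$ matrix times a matrix with orthonormal rows. Unconstrained combiners are therefore covered by absorbing the first factor into $\mathcal Q$. Let $C_{\mathcal Q}$ be the capacity (4) of these receivers.

Theorem 1 identifies the scaling in which the capacity is of order one and learning the beam has a cost:
$$
P\text{ fixed},\qquad T\to\infty,\qquad \rho=\frac c{\sqrt T},\qquad \frac N{\sqrt T}\to\nu\in(0,\infty]. \tag{7}
$$
Define
$$
g(s)=\frac{s}{1+s/\nu},\qquad F=\sup_{Q\in\mathcal Q,\ \boldsymbol\mu}{\rm Tr}\,\mathbf J_Q(\boldsymbol\mu)\in(0,P].
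$$

**Definition 3 (Modes and schedules).** A *mode with gain* $\gamma\ge0$ consists of a quantizer $Q\in\mathcal Q$, a vector $\mathbf a\in\mathbb C^P$ with $\|\mathbf a\|^2\le\gamma$, and a bounded complex random variable $\xi$. Put $\mathbf b=\mathbf a/\sqrt\gamma$, with $\mathbf b=0$ if $\gamma=0$. The rate, power and learning speed of the mode are
$$
r=I\big(\xi;Q(\mathbf a\xi+\mathbf n)\big),\qquad p=\mathbb E|\xi|^2,\qquad \ell=\mathbb E\{|\xi|^2\varphi_Q(\mathbf a\xi,\mathbf b)\}. \tag{8}
$$
A *schedule* is a finite sequence of modes with durations $\tau_i>0$. Its state starts at $s_0=0$. Mode $i$ has gain $g(s_{i-1})$, and
$$s_i=s_{i-1}+\tau_i\ell_i.$$

The state is the Fisher information collected so far, and $g(s)$ is the resulting beamforming gain, both in units of $\sqrt T$. The vector $\mathbf b$ describes how much of the combiner points along the current beam. The rest of the combiner explores other directions.

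**Theorem 2.** For every such family $\mathcal Q$ and every $c>0$, under the scaling (7),
$$
\lim C_{\mathcal Q}=C^\star(c)\triangleq\sup\Big\{\sum_i\tau_ir_i:\ \sum_i\tau_i\le1,\ \sum_i\tau_ip_i\le c\Big\}, \tag{9}
$$
where the supremum is over all schedules.

*Proof:* See Appendix B for achievability and Appendix C for the converse.

The next lemma is used both in the proof and in evaluating (9). Fix a non-constant $Q_0\in\mathcal Q$, and put $F_0={\rm Tr}\,\mathbf J_{Q_0}(0)>0$.

**Lemma 2.**

1. A mode remains admissible at any larger gain, with the same $r$ and $p$ and no smaller $\ell$.
2. A *burst* of energy $e$ and arbitrarily short duration can raise the state by $F_0e$. From a positive state, it can raise it by an amount arbitrarily close to $Fe$.
3. $C^\star$ is finite and continuous on $(0,\infty)$.

*Proof:* Claim 1 follows from (1). For claim 2, let $\xi$ be a large constant and take $\mathbf a=0$ or $\mathbf a=\boldsymbol\mu/\xi$, respectively.

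For claim 3, the bound $s_i\le Pc$ gives $C^\star(c)\le\log(1+Pc^2)$. For $\theta\in(0,1)$, replace $(\tau_i,\mathbf a_i,\xi_i)$ by $(\theta^2\tau_i,\sqrt\theta\,\mathbf a_i,\xi_i/\sqrt\theta)$. Since $g(\theta s)\ge\theta g(s)$, induction shows that the new modes are admissible and that the new states are at least $\theta s_i$. Hence $\theta^2C^\star(c)\le C^\star(\theta c)\le C^\star(c)$. ∎

## IV. Application: Massive MIMO Receiver Design

The scaling (7) is assumed throughout this section.

### A. A Single Chain

Let $C^{\rm awgn}_{\mathcal Q}(\lambda)$ be the capacity of the scalar channel $\zeta\mapsto Q(\zeta+n)$ at average power $\lambda$, with time sharing among the quantizers in $\mathcal Q$.

**Corollary 1.** For $P=1$ and every $\mathcal Q$,
$$
C^\star(c)=C^{\rm awgn}_{\mathcal Q}\left(\frac{Fc^2}{\big(1+\sqrt{1+Fc/\nu}\big)^2}\right). \tag{10}
$$
This value is approached by sending pilots first and then keeping the beam fixed.

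*Proof:* Put $d=\sum_i\tau_ip_i|b_i|^2$. For $P=1$ we have $\ell_i\le Fp_i(1-|b_i|^2)$, so every state is at most $F(c-d)$. The average received power therefore satisfies
$$\sum_i\tau_ip_i|a_i|^2\le d\,g(F(c-d)).$$
The maximum over $d\in[0,c]$ is the argument in (10), which proves the upper bound. For the lower bound, spend energy $c-d$ in bursts, and send the data with the gain that they produce. ∎

**Example 1.** For sign ADCs, $F=2/\pi$, and the capacity of the quantized Gaussian channel is known [21]. With $\nu=\infty$, (10) becomes
$$C^\star(c)=2\log2-2h_b\big(\Phi(-c/\sqrt{2\pi})\big).$$

### B. Several Chains

**Corollary 2.** For ideal ADCs,
$$
C^\star(c)=\log\Big(1+\max_{0\le d\le c}\int_0^d g\big(P(c-d)+(P-1)v\big)\,dv\Big). \tag{11}
$$
In particular, for $\nu=\infty$,
$$
C^\star(c)=\log\Big(1+\frac{P^2c^2}{2(P+1)}\Big), \tag{12}
$$
and this value is approached with a fraction $1/(P+1)$ of the energy in pilots.

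*Proof:* Here $\ell_i=p_i(P-\|\mathbf b_i\|^2)$ and $r_i\le\log(1+p_i\|\mathbf a_i\|^2)$. Put $v_i=\sum_{k\le i}\tau_kp_k\|\mathbf b_k\|^2$, and let $d$ be its final value. The energy spent in the first $i$ modes is at most $c-d+v_i$. Hence $s_i\le P(c-d)+(P-1)v_i$, and
$$\sum_i\tau_ip_i\|\mathbf a_i\|^2=\sum_i(v_i-v_{i-1})\,g(s_{i-1})$$
is at most the integral in (11). Jensen's inequality gives the upper bound.

For the lower bound, take $d<c$ and start with a burst of energy $c-d$. Follow it by $n$ modes, each with $\|\mathbf b\|=1$, energy $d/n$ and a truncated Gaussian input. Choose their durations so that their signal-to-noise ratios (SNRs) are equal. Letting $n$ and the truncation level grow gives (11).

For $\nu=\infty$ the integral equals $Pcd-(P+1)d^2/2$, which is largest at $d=Pc/(P+1)$. ∎

We compare (12) with estimating and then combining. Suppose that a fixed pilot of energy $e\sqrt T$ is received with arbitrary adaptive combiners. Suppose that the combiner $\mathbf A$ is then fixed for the rest of the block. By (F3), $\mathbb E\|\mathbf A\mathbf h\|^2\le P+Pe\sqrt T$. Even if the decoder is given $\mathbf h$, the limiting rate is at most
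$$\max_e\log\big(1+Pe(c-e)\big)=\log(1+Pc^2/4). \tag{13}$$
The maximum is attained at the equal energy split familiar from [9]. The effective SNR in (12) is larger by the factor $2P/(P+1)$. For $P\ge2$, no digital processing can compensate for having fixed the combiner.

**Corollary 3.** Suppose that $\mathcal Q$ contains only the coordinatewise sign quantizer, and that $\nu=\infty$. Then
$$C^\star(c)\le\Big(\frac2\pi\Big)^2\frac{P^2c^2}{2(P+1)},$$
and the ratio of the two sides tends to one as $c\to0$.

*Proof:* The matrix $\mathbf J_Q(\boldsymbol\mu)$ is diagonal and at most $\frac2\pi\mathbf I$, with equality at $\boldsymbol\mu=0$. The $2P$ output bits are independent given $\xi$, so the one-bit capacity formula [21] gives $r\le\frac2\pi p\|\mathbf a\|^2$. The upper bound follows as in Corollary 2.

For the lower bound, use the schedule of that corollary with antipodal inputs and $\mathbf a$ along one real coordinate. As $c\to0$, we have $\mathbf a\xi\to0$, so the bounds on $\ell$ and $r$ become tight. Then let $n\to\infty$. ∎

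At low rates, sign ADCs thus cost a factor $\pi/2$ in power, including the cost of learning the beam.

### C. Several Users

Now let $\mathbf y_t=\sum_{k=1}^K\mathbf h_kx_{k,t}+\mathbf w_t$, with independent channels and messages. User $k$ has power $c_k/\sqrt T$, where $c_k>0$ includes its attenuation.

**Proposition 1.** Let $K\le P$ and $\nu=\infty$, and let the ADCs be ideal. All rates satisfying
$$R_k<\log\Big(1+\frac{P^2c_k^2}{2(P+K)}\Big),\qquad k=1,\dots,K,$$
are simultaneously achievable for large $T$. Every sequence of achievable rates satisfies
$$\limsup R_k\le\log\Big(1+\frac{P^2c_k^2}{2(P+1)}\Big).$$

*Proof:* See Appendix D.

The gap is at most $\log\frac{P+K}{P+1}$ per user. This is less than one bit, and it vanishes as $P/K\to\infty$. The gap is small because an exploring chain learns about all users at once.

## V. Numerical Examples and Discussion

The table evaluates the limits (12) and (13) at $c=1$, in bits per symbol. For orientation, $c=1$ corresponds to a per-antenna SNR of $-15$ dB at $T=1000$.

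| $P$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Capacity (12) | 0.32 | 0.74 | 1.38 | 2.19 | 3.09 |
| Fixed combiner (13) | 0.32 | 0.58 | 1.00 | 1.58 | 2.32 |

With CSI, a single ideal chain would have unbounded capacity in the same limit, since $\rho N\to\infty$. An analysis that assumes CSI can therefore overstate the capacity of a hybrid receiver by an arbitrarily large amount.

The exact formula covers $M=0$ and fixed $P$, and we give no rate of convergence. With analog memory we determine the capacity only up to constant factors. The exact multiuser region remains open. Our schemes may change the combiner at every symbol, and the bursts use the absence of a peak power constraint. The converses continue to hold when either freedom is restricted.

## VI. Conclusions

We studied hardware-limited reception with communication as the task and no prior CSI. For i.i.d. Rayleigh block fading, we found the order of the array gain as a function of the antennas, the chains, the analog memory and the coherence time. For spatial combining with a fixed number of chains and power of order $1/\sqrt T$, we found the exact limiting single-user capacity for all convex ADCs. In this limit, estimating and then combining is optimal with one chain. With several ideal chains and a very large array, the receiver must continue to learn its combiner from the data.

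## Appendix

### A. Proof of Theorem 1

**Upper bound.** Giving the decoder $\mathbf h$ and all antenna signals shows that $C_{\rm ideal}\le\log(1+\rho N)\le\rho N$.

For the other term, note that the $PT$ ADC inputs are linear functionals of $(\mathbf y_1,\dots,\mathbf y_T)$. Each functional is chosen from the earlier samples. Orthonormalize them in order, replacing any dependent one by a new one. The resulting samples determine the outputs and have the form
$$z_i=\sum_t\mathbf e_{i,t}^H\mathbf y_t=\mathbf v_i^H\mathbf h+n_i,\qquad \mathbf v_i=\sum_tx_t^*\mathbf e_{i,t}.$$
Here $n_i\sim\mathcal{CN}(0,1)$ is independent of $\mathbf x$, $\mathbf h$ and the earlier samples. Bessel's inequality gives
$$\sum_i\mathbf v_i\mathbf v_i^H\preceq\rho T\,\mathbf I_N. \tag{14}$$
Hence $\sum_i\|\mathbf v_i\|^2\le\rho T\min\{N,PT\}$.

Alternatively, at each time give the receiver $\min\{N,P+M\}$ orthonormal functionals of $\mathbf y_t$ that span those it uses. Then (14) still holds, and $\sum_i\|\mathbf v_i\|^2\le\rho T(P+M)$. Using the better of the two descriptions, we have $\sum_i\|\mathbf v_i\|^2\le\rho TN_e$.

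Apply (F3) given $\mathbf x$. Conditionally on the past, $z_i$ is Gaussian with mean $\mathbf v_i^H\bar{\mathbf m}_{i-1}$ and variance $1+\lambda_i$, where $0\le\lambda_i\le\|\mathbf v_i\|^2\le\rho T$. Mutual information is at most the average divergence from pure noise, so
$$I(\mathbf x;\mathbf z)\le\sum_i\mathbb E\big\{|\mathbf v_i^H\bar{\mathbf m}_{i-1}|^2+\lambda_i-\log(1+\lambda_i)\big\}.$$

Let $\bar{\mathbf m}$ be the final posterior mean. By Jensen's inequality for the martingale $\bar{\mathbf m}_i$, followed by (14) and (F3),
$$\sum_i\mathbb E|\mathbf v_i^H\bar{\mathbf m}_{i-1}|^2\le\sum_i\mathbb E|\mathbf v_i^H\bar{\mathbf m}|^2\le\rho T\,\mathbb E\|\bar{\mathbf m}\|^2\le(\rho T)^2N_e.$$
The remaining terms sum to at most $\frac12\sum_i\lambda_i^2\le\frac12(\rho T)^2N_e$. Dividing by $T$ proves the upper bound.

**Lower bound.** By lowering $\rho$ if necessary, assume that $\chi\le1$. Then $\rho\le1$. Put
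$$G=\chi/\rho=\min\{N,\rho TN_e\},\qquad L=\lfloor T/4\rfloor.$$
We have $G\le PT$. Indeed, $G\le N_e$ if $\rho T\le1$, and $G\le1/\rho<T$ otherwise.

Using at most $3L$ symbols, we first obtain $k$ sign observations at SNR $a$ from each of $n$ antennas, such that
$$n\min\{1,ka\}\gtrsim G. \tag{15}$$

* If $M\le P$, send $L$ pilots of power $\rho$ and scan $n=\min\{N,PL\}$ antennas cyclically. Then $k=\lfloor PL/n\rfloor$ and $a=\rho$. The left side of (15) is at least $\frac12\min\{N,\rho PL\}\gtrsim G$.
* If $M>P$, put $M'=\min\{M,N,PL\}$, so that $M'\ge P$ and $M'\gtrsim N_e$. Use $n_r=\lfloor\min\{N,PL\}/M'\rfloor\in[1,L]$ rounds. In each round, $M'$ cells integrate $M'$ new antennas over $\lfloor L/n_r\rfloor$ pilots of power $\rho$. They are then read in $\lceil M'/P\rceil$ symbols. The total time is at most $3L$. Here $n=n_rM'$, $k=1$ and $a=\rho\lfloor L/n_r\rfloor$. The left side of (15) is at least $\frac12\min\{N,PL,\rho LM'\}\gtrsim G$.

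Put $X_i=\sqrt2\,{\rm Re}\,h_i$. Let $S_i\in\{\pm1\}$ be the majority of the $k$ real-part signs from antenna $i$, with ties broken at random. The majority of $k$ independent bits with bias $\beta\ge0$ has bias $\gtrsim\min\{1,\beta\sqrt k\}$. Thus $S_i$ is always biased toward ${\rm sign}\,X_i$. When $1\le|X_i|\le2$, its bias is $\gtrsim\sqrt{\min\{1,ka\}}\gtrsim\sqrt{G/n}$.

Consequently, for a universal $\kappa_0\in(0,1]$, there is a coupling, independent over $i$, such that
$$S_iX_i\ge X_i'+2\cdot1_{E_i},\qquad X'_i\sim\mathcal N(0,1),\qquad \Pr(E_i)=\kappa_0\sqrt{G/n},$$
and $|X_i'|\le2$ on $E_i$.

In the remaining symbols, send independent equiprobable values $\pm\sqrt\rho$. Combine with the weights $S_i/\sqrt n$ and keep the sign of the real part. This sign is correct with probability
$$\mathbb E\,\Phi\Big(\sqrt{\rho/n}\sum_iS_iX_i\Big)\ge\mathbb E\,\Phi\Big(\sqrt{\rho/n}\sum_i(X_i'+2\cdot1_{E_i})\Big).$$

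Without the indicators, the right side equals $1/2$. Add them one at a time. When the $i$th is added, the part of the argument due to the other indices is independent of $(X'_i,E_i)$. Its mean absolute value is at most $\sqrt\rho+2\sqrt\chi\le3$, so it lies in $[-6,6]$ with probability at least $1/2$. Each addition therefore increases the expectation by $\gtrsim\Pr(E_i)\sqrt{\rho/n}$.

The total bias is $\gtrsim\sqrt{\rho G}=\sqrt\chi$. By Pinsker's inequality, each data symbol has mutual information $\gtrsim\chi$ with its output bit. There are at least $T/4$ data symbols and they are independent, so $C_{\rm sign}\gtrsim\chi$. ∎

### B. Proof of Theorem 2: Achievability

By Lemma 2, it suffices to consider a schedule with energy strictly below $c$. Assign $\lfloor\tau_iT\rfloor$ symbols to mode $i$. In this stage send $x_t=T^{-1/4}\xi_t$, using an independent random codebook with entries distributed as $\xi_i$ and rate slightly below $r_i$. If $r_i=0$, use a single codeword. The constraint (3) holds with probability tending to one. If it fails, the transmitter stays silent and an error is counted.

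The receiver decodes each stage before the next one starts. To bound the probability of a first error, we may assume that it knows the symbols of all earlier stages. We show by induction that, at the start of a stage with state $s$, it holds a unit vector $\mathbf u$ with
$$\beta\triangleq T^{-1/4}\mathbf u^H\mathbf h\to\sqrt{g(s)}\quad\text{in probability}. \tag{16}$$
For $s=0$, any fixed unit vector will do.

Consider a stage with mode $(Q,\mathbf a,\xi)$ and duration $\tau$. Put $\mathbf h_\perp=(\mathbf I-\mathbf u\mathbf u^H)\mathbf h$. By (16),
$$\|\mathbf h_\perp\|^2/N\to\alpha\triangleq1-g(s)/\nu>0.$$
We condition on $(\mathbf h,\mathbf u)$ along sequences for which these two limits hold.

**The combiner.** Let $\mathbf V_t$ be independent, uniformly distributed $P\times N$ matrices with orthonormal rows and $\mathbf V_t\mathbf u=0$. Use
$$\mathbf A_t=\mathbf b\mathbf u^H+\mathbf S\mathbf V_t,\qquad \mathbf S=(\mathbf I-\mathbf b\mathbf b^H)^{1/2}.$$
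This matrix has orthonormal rows, and
$$q_t=Q\big(\beta\mathbf b\,\xi_t+T^{-1/4}\xi_t\mathbf v_t+\mathbf n_t\big),\qquad \mathbf v_t=\mathbf S\mathbf V_t\mathbf h. \tag{17}$$
The vectors $\mathbf v_t$ are i.i.d. and circularly symmetric. Their moments are bounded, and their covariance tends to $\alpha\mathbf S^2$. Also, $\beta\mathbf b\to\mathbf a$.

**Decoding.** Let $\imath(\xi;q)$ be the information density of the nominal channel $Q(\mathbf a\xi+\mathbf n)$. It is bounded for a finite quantizer, and is $O(1+\|q\|)$ for the ideal one. By (17), its average along the transmitted codeword tends to $r$ in probability. For an independent codeword of length $n$, Markov's inequality bounds the probability that this average exceeds $r-\theta$ by $e^{-n(r-\theta)}$. Threshold decoding therefore succeeds at every rate below $r$.

**Updating the beam.** Put $\Delta=\tau\ell$. If $\Delta=0$, keep $\mathbf u$. Otherwise compute
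$$\mathbf f=\sum_t\boldsymbol\zeta_t,\qquad \boldsymbol\zeta_t=x_t^*\,\mathbf V_t^H\mathbf S\,\hat{\mathbf n}_{q_t}(\mathbf a\xi_t).$$
The terms are i.i.d. and orthogonal to $\mathbf u$. Moreover,
$$\mathbf h^H\boldsymbol\zeta_t=T^{-1/4}(\xi_t\mathbf v_t)^H\hat{\mathbf n}_{q_t}(\mathbf a\xi_t).$$

Average over $\mathbf n_t$ and expand in the small term $T^{-1/4}\xi_t\mathbf v_t$ of (17). The averaged function has bounded second derivatives. The zeroth-order term has mean zero, because $\mathbb E\mathbf v_t=0$. By (2), the derivative at the nominal point in a direction $\mathbf z$ is $\mathbb E\{\hat{\mathbf n}(\hat{\mathbf n}^H\mathbf z+\mathbf z^H\hat{\mathbf n})\}$. Circular symmetry of $\mathbf v_t$ removes the contribution of the second summand. Hence
$$\mathbb E\,\mathbf h^H\boldsymbol\zeta_t=T^{-1/2}(\alpha\ell+o(1)).$$
Each term has variance $O(T^{-1/2})$, so
$$\mathbf h^H\mathbf f/\sqrt T\to\alpha\Delta. \tag{18}$$

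By (18), the component of $\mathbf f$ along $\mathbf h_\perp$ has squared norm $\sqrt T(\alpha\Delta^2/\nu+o(1))$. The components of the $\boldsymbol\zeta_t$ orthogonal to both $\mathbf u$ and $\mathbf h$ are isotropic in dimension $N-2$. Their norms have second moment $T^{-1/2}(\ell+o(1))$ and fourth moment $O(1/T)$. The sum of their pairwise inner products has second moment $O(T/N)=o(T)$. Therefore
$$\|\mathbf f\|^2/\sqrt T\to\Delta+\alpha\Delta^2/\nu. \tag{19}$$

By (18) and (19), $T^{-1/4}\mathbf f^H\mathbf h/\|\mathbf f\|$ tends to the positive square root of
$$\frac{\alpha^2\Delta}{1+\alpha\Delta/\nu}=g(s+\Delta)-g(s).$$
Thus the unit vector
$$\frac{\sqrt{g(s)}\,\mathbf u+\sqrt{g(s+\Delta)-g(s)}\;\mathbf f/\|\mathbf f\|}{\sqrt{g(s+\Delta)}}$$
satisfies (16) at state $s+\Delta$. This completes the induction.

There are finitely many stages, so the error probability tends to zero. Fix codebooks and receiver randomness that do at least as well as the average. Fano's inequality and (4) then give $\liminf C_{\mathcal Q}\ge\sum_i\tau_ir_i$. ∎

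### C. Proof of Theorem 2: Converse

Take any input law and any deterministic receiver. Put
$$\xi_t=T^{1/4}x_t,\qquad \mathbf a_t=T^{-1/4}\mathbf A_t\mathbf h.$$
Then $q_t=Q_t(\mathbf a_t\xi_t+\mathbf n_t)$ with fresh standard noise, and $\sum_t|\xi_t|^2\le cT$.

Fix $\eta>0$, $\Lambda>\sqrt{2c}$ and $\delta\in(0,1)$. We write $\varepsilon$ for any bound that satisfies $\lim_{\delta\to0}\limsup_{T\to\infty}\varepsilon=0$ at fixed $\eta$ and $\Lambda$. All such bounds are uniform in the input law, the receiver and the time index.

**Step 1: Epochs.** Call $t$ a *marker* if $t=1$, or if $\lfloor\sum_{i\le t}|\xi_i|^2/(\delta cT)\rfloor$ increases at $t$. Call all other times *regular*. An *epoch* consists of a marker and the regular times that follow it. There are at most $1+1/\delta$ epochs, and the regular times of each one satisfy
$$\sum_t|\xi_t|^2\le\delta cT. \tag{20}$$
The set of markers is a function of $\mathbf x$ with entropy $O(\delta^{-1}\log T)$. By conditioning on it, we may assume that it is deterministic.

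Let $\mathcal F_j$ be generated by $\mathbf x$ and the outputs before epoch $j$. Define $\mathbf m_j=\mathbb E\{\mathbf h|\mathcal F_j\}$ and $\mathbf u_j=\mathbf m_j/\|\mathbf m_j\|$, with $\mathbf u_j=0$ if $\mathbf m_j=0$. For $t$ in epoch $j$, put
$$\hat{\mathbf a}_t=T^{-1/4}\mathbf A_t\mathbf m_j,\qquad\boldsymbol\beta_t=\mathbf A_t\mathbf u_j.$$

**Step 2: The posterior moves slowly.** Given $\mathbf x$ and $q_1,\dots,q_{t-1}$, the density of $\mathbf h$ is proportional to
$$e^{-\|\mathbf h\|^2}\prod_{i<t}L_{q_i}(x_i\mathbf A_i\mathbf h), \tag{21}$$
because the outputs determine all the combiners and quantizers involved.

By Lemma 1, fact (F2) applies to this density and to all its exponential tilts. If $\mathbf m$ is its mean, it follows that $\mathbb E\,e^{2{\rm Re}\,\mathbf v^H(\mathbf h-\mathbf m)}\le e^{\|\mathbf v\|^2}$. By the variational formula for divergence, any law with mean $\mathbf m'$ has divergence at least $\|\mathbf m'-\mathbf m\|^2$ from (21).

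Apply this to the next posterior. Observing $q_t$ changes the posterior mean, in mean square, by at most
$$I(\mathbf h;q_t|\mathbf x,q_1,\dots,q_{t-1})\le P\,\mathbb E\log(1+|x_t|^2).$$
These changes are orthogonal martingale increments. A marker contributes $O(\log T)$. By (20), the regular times of an epoch contribute at most $Pc\delta\sqrt T$. The whole block contributes at most $Pc\sqrt T$. Since the posterior covariance is at most $\mathbf I$,
$$\mathbb E\|\mathbf a_t-\hat{\mathbf a}_t\|^2\le Pc\delta+o(1),\qquad \mathbb E\|\mathbf a_t\|^2\le Pc+o(1). \tag{22}$$

We also need the following bound, which does not depend on $N$:
$$\mathbb E\big(\mathbb E\{\|\mathbf h\|^2|\mathcal F_j\}-N\big)^2\le3Pc\sqrt T. \tag{23}$$
To prove it, condition instead on $\mathbf x$ and all the unquantized samples $\mathbf A_t\mathbf y_t$. This can only increase the left side. By (F3), the martingale $\|\bar{\mathbf m}_t\|^2+{\rm Tr}\,\boldsymbol\Sigma_t$ has increments with conditional variance
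$$2\bar{\mathbf m}_{t-1}^H\mathbf R_t\bar{\mathbf m}_{t-1}+{\rm Tr}\,\mathbf R_t^2.$$
By Jensen's inequality, replacing $\bar{\mathbf m}_{t-1}$ by $\bar{\mathbf m}_T$ can only increase the expectation. Since $\sum_t\mathbf R_t\preceq\mathbf I$, the total variance is at most $2\mathbb E\|\bar{\mathbf m}_T\|^2+\mathbb E\sum_t{\rm Tr}\,\mathbf R_t\le3Pc\sqrt T$.

**Step 3: Only exploration increases the gain.** For regular $t$, define
$$v_t=\begin{cases}|\xi_t|^2\varphi_{Q_t}(\hat{\mathbf a}_t\xi_t,\boldsymbol\beta_t),&|\xi_t|\le\Lambda,\\ F|\xi_t|^2,&|\xi_t|>\Lambda.\end{cases}$$
Let $s_j=T^{-1}\sum v_t$, where the sum is over the regular times before epoch $j$. This quantity is $\mathcal F_j$-measurable and at most $Pc$. We claim that
$$\mathbb E\big(\|\mathbf m_j\|^2/\sqrt T-g(s_j)\big)^+\le\varepsilon. \tag{24}$$

Let $\boldsymbol\Pi$ project onto the vectors that are orthogonal to $\mathbf u_1,\dots,\mathbf u_{j-1}$ and are annihilated by the combiners at all earlier markers. It is $\mathcal F_j$-measurable, and its rank $N'$ satisfies $N-N'\le(P+1)(1+1/\delta)$. For regular $t$ before epoch $j$,
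$$\mathbf A_t\boldsymbol\Pi\mathbf A_t^H\preceq\mathbf I-\boldsymbol\beta_t\boldsymbol\beta_t^H.$$

Write the posterior density given $\mathcal F_j$ as $e^{-U}$. By Lemma 1, the Laplacian of $U$ along the range of $\boldsymbol\Pi$ is at most $4(N'+Y)$, where
$$Y=\sum_t|x_t|^2\,{\rm Tr}\big((\mathbf I-\mathbf C_{q_t}(\mathbf a_t\xi_t))(\mathbf I-\boldsymbol\beta_t\boldsymbol\beta_t^H)\big).$$
This sum is over the same regular times. Put $\bar Y=\mathbb E\{Y|\mathcal F_j\}$.

The function $U$ is smooth and strongly convex, and its Hessian is bounded. Integration by parts under the posterior gives, with the real inner product,
$$\mathbb E\{\langle\mathbf h-\mathbf m_j,\boldsymbol\Pi\nabla U\rangle|\mathcal F_j\}=2N',\qquad\mathbb E\{\|\boldsymbol\Pi\nabla U\|^2|\mathcal F_j\}\le4(N'+\bar Y).$$
By the Cauchy–Schwarz inequality, ${\rm Tr}\,{\rm Cov}(\mathbf h|\mathcal F_j)\ge N'^2/(N'+\bar Y)$. Consequently,
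$$\|\mathbf m_j\|^2\le\big(\mathbb E\{\|\mathbf h\|^2|\mathcal F_j\}-N\big)+(N-N')+\frac{N\bar Y}{N+\bar Y}. \tag{25}$$
By (23), the first two terms are $o(\sqrt T)$ in mean absolute value. Since $\bar Y\le Pc\sqrt T$, the last term is $\sqrt T\,(g(\bar Y/\sqrt T)+o(1))$, uniformly.

Given $\mathbf x$, $\mathbf h$ and the earlier outputs, the $t$th term of $Y$ has mean $|x_t|^2\varphi_{Q_t}(\mathbf a_t\xi_t,\boldsymbol\beta_t)$ and lies in $[0,P|x_t|^2]$. By (20), $Y$ differs from the sum of these means by at most $Pc\sqrt{\delta T}$ in root mean square.

When $|\xi_t|>\Lambda$, bound $\varphi_{Q_t}$ by $F$. Otherwise replace $\mathbf a_t$ by $\hat{\mathbf a}_t$, using the Lipschitz property and (22). This gives $\mathbb E(Y/\sqrt T-s_j)^+\le\varepsilon$. The same holds for $\bar Y$, because $s_j$ is $\mathcal F_j$-measurable. Since $g$ is increasing and 1-Lipschitz, (24) follows from (25).

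**Step 4: Each symbol defines a mode.** Let $Z_j$ be $s_{j+1}-s_j$ rounded up to a multiple of $\delta^2$. Then $0\le Z_j\le Pc\delta+\delta^2$, and the number of possible values of $Z_j$ does not depend on $T$. Put
$$\hat s_j=\sum_{i<j}Z_i\ge s_j,\qquad\gamma_j=g(\hat s_j+\eta).$$
By concavity, $\gamma_j-g(s_j)\ge g(Pc+\eta)-g(Pc)>0$. Thus (22) and (24) imply, for $t$ in epoch $j$,
$$\Pr\big\{\|\mathbf m_j\|^2\le\gamma_j\sqrt T\ \text{ and }\ \|\mathbf a_t\|^2\le\gamma_j\big\}\ge1-\varepsilon. \tag{26}$$

Let $\mathcal G_t$ be generated by $\mathbf h$, $q_1,\dots,q_{t-1}$ and $Z_1,\dots,Z_{j-1}$. It determines $Q_t$, $\mathbf a_t$ and $\gamma_j$. The noise $\mathbf n_t$ is independent of $(\mathbf x,\mathcal G_t)$. Define
$$\mathbf a_t'=\mathbf a_t1\{\|\mathbf a_t\|^2\le\gamma_j\},\qquad\xi_t'=\xi_t1\{|\xi_t|\le\Lambda\}.$$
The quantizer $Q_t$, the vector $\mathbf a_t'$ and the conditional law of $\xi_t'$ given $\mathcal G_t$ form a mode with gain $\gamma_j$. Let $(r_t,p_t,\ell_t)$ be its parameters (8), and put
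$$k_t=\mathbb E\{|\xi_t|^21\{|\xi_t|>\Lambda\}|\mathcal G_t\}.$$

On the event in (26), $\hat{\mathbf a}_t/\sqrt{\gamma_j}$ is $\boldsymbol\beta_t$ times a number in $[0,1]$. On this event, for $|\xi_t|\le\Lambda$,
$$
\varphi_{Q_t}(\hat{\mathbf a}_t\xi_t,\boldsymbol\beta_t)\le\varphi_{Q_t}\Big(\hat{\mathbf a}_t\xi_t,\frac{\hat{\mathbf a}_t}{\sqrt{\gamma_j}}\Big)\le\varphi_{Q_t}\Big(\mathbf a_t\xi_t,\frac{\mathbf a_t}{\sqrt{\gamma_j}}\Big)+O(\|\mathbf a_t-\hat{\mathbf a}_t\|).
$$
The implied constant does not depend on $\delta$ or $T$. Off this event, $v_t\le P\Lambda^2$ whenever $|\xi_t|\le\Lambda$. Hence, for regular $t$,
$$\mathbb E\{v_t|\mathcal G_t\}\le\ell_t+Fk_t+e_t,\qquad e_t\ge0,\quad\mathbb Ee_t\le\varepsilon. \tag{27}$$

**Step 5: The modes form a schedule.** Let $\mathcal H_j$ be $\mathcal G_t$ at the marker of epoch $j$. Summing over the regular times of that epoch, define
$$(\bar r_j,\bar p_j,\bar\ell_j,\bar k_j)=\frac1T\sum_t\mathbb E\{(r_t,p_t,\ell_t,k_t)|\mathcal H_j\}.$$
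By (20), $\sum_j(\bar p_j+\bar k_j)\le c(1+\delta)$.

The variables $Z_j-\mathbb E\{Z_j|\mathcal H_j\}$ are martingale differences with total variance $O(\delta)$. The rounding errors sum to $O(\delta)$. Apply Doob's inequality to this martingale, and Markov's inequality to the errors in (27). With probability at least $1-\varepsilon$,
$$\hat s_j\le\eta+\sum_{i<j}(\bar\ell_i+F\bar k_i)\quad\text{for all }j. \tag{28}$$

Fix an outcome that satisfies (28). Let $\tau_j$ be the number of regular times in epoch $j$, divided by $T$. The gain $\gamma_j$ is $\mathcal H_j$-measurable. Therefore $(\bar r_j,\bar p_j,\bar\ell_j)$ lies in $\tau_j$ times the closed convex hull of the triples of modes with gain $\gamma_j$. It can be approximated arbitrarily well by finitely many such modes with total duration at most $\tau_j$.

We build a schedule as follows. Start with a burst of energy $3\eta/F_0$, which raises the state to $3\eta$. Then, for each $j$, run the approximating modes, followed by a burst of energy $\bar k_j$. The bursts fit because $\sum_j\tau_j<1$.

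Choose the approximations so that the total shortfall in the state is below $\eta$. By induction, Lemma 2 and (28), the state at the start of part $j$ is at least
$$2\eta+\sum_{i<j}(\bar\ell_i+F\bar k_i)\ge\hat s_j+\eta.$$
All modes of part $j$ are therefore admissible. Letting the approximation errors vanish, and using the continuity of $C^\star$, gives
$$\sum_j\bar r_j\le C^\star\big(c(1+\delta)+3\eta/F_0\big).$$

On every outcome, $r_t\le\log(1+\gamma_j\Lambda^2)$, which is bounded uniformly in $\delta$ and $T$. Taking expectations,
$$\frac1T\sum_{t\ \rm regular}\mathbb Er_t\le C^\star\big(c(1+\delta)+3\eta/F_0\big)+\varepsilon. \tag{29}$$

**Step 6: The rate.** Since $\mathbf h$ is independent of $\mathbf x$, the chain rule gives
$$I(\mathbf x;q_1,\dots,q_T)\le\sum_jH(Z_j)+\sum_tI(\xi_t;q_t|\mathcal G_t).$$
The first sum is bounded in $T$. With $B_t=1\{|\xi_t|>\Lambda\}$,
$$I(\xi_t;q_t|\mathcal G_t)\le H(B_t)+I(\xi_t;q_t|\mathcal G_t,B_t).$$
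The time average of $H(B_t)$ is at most $h_b(c/\Lambda^2)$.

Consider the conditioning values for which $t$ is regular, $B_t=0$ and $\mathbf a_t=\mathbf a_t'$. Mutual information is concave in the input law, so these values contribute at most $\mathbb Er_t$.

By (26), the other values have time-averaged probability at most $c/\Lambda^2+\varepsilon$. At each of them, the conditional information is at most
$$\log\big(1+\|\mathbf a_t\|^2\,\mathbb E\{|\xi_t|^2|\mathcal G_t,B_t\}\big)\le\|\mathbf a_t\|+\mathbb E\{|\xi_t|^2|\mathcal G_t,B_t\}^{1/2}.$$
By (22) and the Cauchy–Schwarz inequality, their average contribution is at most $(1+\sqrt P)c/\Lambda+\varepsilon$.

Combine these bounds with (29). Letting $T\to\infty$ and then $\delta\to0$ gives
$$\limsup C_{\mathcal Q}\le C^\star(c+3\eta/F_0)+h_b(c/\Lambda^2)+(1+\sqrt P)c/\Lambda.$$
Letting $\eta\to0$ and $\Lambda\to\infty$ completes the proof. ∎

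### D. Proof of Proposition 1

For the outer bound, give the receiver the channels and inputs of all users other than $k$. With ideal ADCs it can subtract their signals, and the side information then acts as private randomness. Theorem 2 and (12) apply.

For the inner bound we adapt Appendix B. Write $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$. The receiver maintains an $N\times K$ matrix $\mathbf U$ with orthonormal columns such that
$$T^{-1/4}\mathbf U^H\mathbf H\to{\rm diag}(\sqrt{s_1},\dots,\sqrt{s_K}). \tag{30}$$
Initially $\mathbf U$ is arbitrary and all $s_k=0$. In every stage, the users send $T^{-1/4}\xi_{k,t}$, with independent, bounded, zero-mean symbols of powers $p_k$.

In a short first stage the symbols are known pilots, and $P'=P$ chains explore. In later stages, $K$ chains apply $\mathbf U^H$ and $P'=P-K$ chains explore. By (30), user $k$ is then decoded as in Appendix B, at SNR $s_kp_k$.

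The exploring chains use independent uniform matrices $\mathbf V_t$ with orthonormal rows and $\mathbf V_t\mathbf U=0$. After a stage of duration $\tau$, form
$$\mathbf f_k=\sum_tx_{k,t}^*\mathbf V_t^H\mathbf V_t\mathbf y_t,\qquad\Delta_k=P'\tau p_k.$$

Put $\mathbf H_\perp=(\mathbf I-\mathbf U\mathbf U^H)\mathbf H$. Since $\nu=\infty$, we have $\mathbf H_\perp^H\mathbf H_\perp/N\to\mathbf I$. Given $(\mathbf H,\mathbf U)$, each term of $\mathbf h_l^H\mathbf f_k$ has mean
$$T^{-1/2}p_kP'\,\frac{(\mathbf H_\perp^H\mathbf H_\perp)_{l,k}}{N-K}$$
and variance $O(T^{-1/2})$. Hence $\mathbf h_l^H\mathbf f_k/\sqrt T\to\Delta_k1\{l=k\}$.

The component of $\mathbf f_k$ in the range of $\mathbf H_\perp$ therefore has squared norm $O(T/N)=o(\sqrt T)$. The remaining components are isotropic, so terms from different times are negligible, as in (19). The equal-time terms are $x_{l,t}x_{k,t}^*\|\mathbf V_t\mathbf y_t\|^2$, and the law of large numbers gives $\mathbf f_l^H\mathbf f_k/\sqrt T\to\Delta_k1\{l=k\}$.

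It follows that the vectors
$$\frac{\sqrt{s_k}\,\mathbf u_k+T^{-1/4}\mathbf f_k}{\sqrt{s_k+\Delta_k}}$$
have a Gram matrix tending to $\mathbf I$. After symmetric orthonormalization, they satisfy (30) with states $s_k+\Delta_k$.

Finally, let user $k$ spend energy $d_k=Pc_k/(P+K)$ on data and $c_k-d_k$ on pilots. After data energy $v$, its state is $P(c_k-d_k)+(P-K)v$, and
$$\int_0^{d_k}\big(P(c_k-d_k)+(P-K)v\big)\,dv=\frac{P^2c_k^2}{2(P+K)}.$$
Use $n$ data stages of equal duration. Let each user divide its energy so that its integral is split into $n$ equal parts. As $n\to\infty$ and the pilot duration tends to zero, the SNR of user $k$ in every stage tends to this integral. Truncated Gaussian inputs then give the stated rates. ∎
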